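\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BB}{\mathcal{BB}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TB}{\overline{\mathcal{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\Law}{Law}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title[When the Benamou--Brenier problem splits]{The convex volatility costs for which the quadratic Benamou--Brenier problem splits}
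\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study semimartingale transport on $\R^d$ with running cost $|v|^2+\ell(\sigma\sigma^\top)$, where $\ell$ is proper, convex and lower semicontinuous and depends on neither time nor position. We find all $\ell$ for which the value equals, up to an additive constant, the infimal convolution of the quadratic transport cost with the martingale transport cost of $\ell$. The Benamou--Brenier formula and the two barycentric formulas of Guo, Nilsson and Wiesel are identities of this kind. On the line there are no others, while for $d\ge2$ there is an infinite-dimensional family. We also show that the barycentric formula fails by an unbounded factor if $\sigma\sigma^\top$ is confined to any nonzero closed convex cone smaller than the positive semidefinite cone.
\end{abstract}

\maketitle

\section{Introduction and main results}

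Fix $\mu,\nu\in\mathcal P_2(\R^d)$, and let $\TT_2(\mu,\nu)$ be the least value of $\int|x-y|^2\dd\pi$ over their couplings $\pi\in\Pi(\mu,\nu)$. By the Benamou--Brenier formula \cite{BB}, this is also the least energy $\E\int_0^1|v_t|^2\dd t$ of a process $\dd X_t=v_t\dd t$ with $X_0\sim\mu$ and $X_1\sim\nu$.

Guo, Nilsson and Wiesel \cite{GNW} minimize over the larger class $\mathcal D(\mu,\nu)$ of processes $\dd X_t=v_t\dd t+\sigma_t\dd B_t$ with these marginals. Their first theorem identifies the value with the barycentric cost of \cite{GRST,GJ} (see also \cite{GLS}):
\begin{equation}\label{eq:gnw1}
\inf_{\mathcal D(\mu,\nu)}\E\int_0^1|v_t|^2\dd t
=\inf_{\pi\in\Pi(\mu,\nu)}\int|\mean(\pi_x)-x|^2\mu(\dd x)
=\inf_{\eta\preceq_c\nu}\TT_2(\mu,\eta).
\end{equation}
Their second theorem adds a reward for volatility. For $\beta>0$ and $\gamma$ the standard Gaussian law, it gives\footnote{We refer only to the equality of values, which Theorem \ref{thm:static} reproves. The minimizer named in \cite[Theorem 2]{GNW} is not optimal in general. For $d=1$ and $\mu=\nu=\gamma$ it is constant in time and costs $0$, whereas the Gaussian coupling with correlation $r$ costs $(1-r)^2-\beta\sqrt{1-r^2}<0$ for $r<1$ close to $1$.}
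\begin{equation}\label{eq:gnw2}
\begin{split}
&\inf_{\mathcal D(\mu,\nu)}\E\int_0^1|v_t|^2-\beta\big(\ip{B_t}{v_t}+\Tr\sigma_t\big)\,\dd t\\
&\qquad=\inf_{\pi\in\Pi(\mu,\nu)}\int|\mean(\pi_x)-x|^2-\beta\MCov(\pi_x,\gamma)\,\mu(\dd x).
\end{split}
\end{equation}

These formulas have a common structure, and in this note we determine exactly how far it extends. Let $\Sy_+$ be the cone of positive semidefinite $d\times d$ matrices. A \emph{volatility cost} is a proper, convex, lower semicontinuous function $\ell:\Sy_+\to\R\cup\{\infty\}$. It defines a semimartingale transport problem in the sense of \cite{TT},
\[
\BB^\ell(\mu,\nu):=\inf_{X\in\mathcal D(\mu,\nu)}J^\ell(X),\qquad
J^\ell(X):=\E\int_0^1|v_t|^2+\ell(\sigma_t\sigma_t^\top)\,\dd t .
\]
Imposing $v=0$ gives a martingale transport problem as in \cite{HT,BBHK}, whose value we denote by $\MM^\ell(\mu,\nu)$. Transporting first and running a martingale afterwards costs
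\[
\TB^\ell(\mu,\nu):=\inf_{\eta\in\mathcal P_2(\R^d)}\big\{\TT_2(\mu,\eta)+\MM^\ell(\eta,\nu)\big\}.
\]
We say that $\ell$ \emph{splits with constant} $\kappa\in\R$ if
\begin{equation}\label{eq:split}\tag{S}
\BB^\ell(\mu,\nu)=\TB^\ell(\mu,\nu)-\kappa\qquad\text{for all }\mu,\nu\in\mathcal P_2(\R^d).
\end{equation}
By Lemma \ref{lem:const} below, $\TB^\ell$ is the value of the dynamic problem when the drift has to be fixed at time $0$. So \eqref{eq:split} says that the gain from letting the drift react to the noise does not depend on the marginals.

The Benamou--Brenier formula is \eqref{eq:split} for $\dom\ell=\{0\}$, and \eqref{eq:gnw1} is \eqref{eq:split} for $\ell=0$. In both cases $\kappa=0$. Formula \eqref{eq:gnw2} is \eqref{eq:split} for $\ell(a)=-\beta\Tr a^{1/2}$ and $\kappa=\beta^2d/8$. Indeed, its right-hand side equals $\TB^\ell$; see \cite[Sections 1.1.5--1.1.6]{BPRS} or Theorem \ref{thm:static}. On its left-hand side, the process $X_t-\frac\beta2(1-t)B_t$ has cost $\E\int_0^1(|v_t|^2-\beta\Tr\sigma_t)\dd t+\beta^2d/8$, and optimizing over rotations of $B$ turns $\Tr\sigma$ into $\Tr(\sigma\sigma^\top)^{1/2}$.

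To describe all solutions of \eqref{eq:split}, let $k:\Sy_+\to\R\cup\{\infty\}$ be proper and lower semicontinuous with bounded domain, and set
\begin{equation}\label{eq:lk}
\ell_k(a):=\min_{A\in\Sy_+}\{k(A)-F(A,a)\},\qquad F(A,a):=\Tr\big(A^{1/2}aA^{1/2}\big)^{1/2}.
\end{equation}
Our main result is the following classification.

\begin{thm}\label{thm:main}
For a volatility cost $\ell$ and $\kappa\in\R$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\ell$ splits with constant $\kappa$.
\item The identity in \eqref{eq:split} holds for $\mu=\delta_0$ and all centered, possibly degenerate, Gaussian laws $\nu$.
\item Either $\dom\ell=\{0\}$ and $\kappa=0$, or $\ell=\ell_k$ for a proper, convex, lower semicontinuous function $k$ with
\[
\dom k\subseteq\{A\in\Sy_+:\Tr A=8\kappa\}.
\]
\end{enumerate}
The function $k$ in (iii) is unique.
\end{thm}

No smoothness, ellipticity or growth of $\ell$ is assumed. The theorem shows that the three known formulas are exhaustive in several respects.

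\begin{cor}\label{cor:rigid}
Let $\ell$ be a volatility cost with $\dom\ell\ne\{0\}$.
\begin{enumerate}[(a)]
\item We have $\BB^\ell=\TB^\ell$ if and only if $\ell$ is constant.
\item For $d=1$, $\ell$ splits if and only if $\ell(a)=c-\beta\sqrt a$ with $c\in\R$ and $\beta\ge0$.
\item For an invertible matrix $L$, replace $|v|^2$ by $|Lv|^2$ and $|x-y|^2$ by $|L(x-y)|^2$ in \eqref{eq:split}. Then $\ell$ splits for every such $L$, with a constant that may depend on $L$, if and only if $\ell=c-F(A,\cdot)$ for some $c\in\R$ and $A\in\Sy_+$.
\end{enumerate}
\end{cor}

The costs in (c) correspond to \eqref{eq:gnw2} with a Gaussian reference law of arbitrary covariance. For the Euclidean drift cost and $d\ge2$, however, Theorem \ref{thm:main} produces an infinite-dimensional family of further identities. Each has a weak transport form like \eqref{eq:gnw2}, in which the reference law is optimized as well.

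\begin{thm}\label{thm:static}
Let $k:\Sy_+\to\R\cup\{\infty\}$ be proper and lower semicontinuous, not necessarily convex, with $0\le\tau_-\le\Tr A\le\tau_+<\infty$ on $\dom k$. Put
\[
\Phi_k(\rho):=\sup_{q\in\mathcal P_2(\R^d)}\big\{\MCov(\rho,q)-\MM^k(\delta_0,q)\big\}.
\]
Then, for $\ell=\ell_k$ and all $\mu,\nu\in\mathcal P_2(\R^d)$,
\begin{gather}
\TB^\ell(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int|\mean(\pi_x)-x|^2-\Phi_k(\pi_x)\,\mu(\dd x),\label{eq:wot}\\
\frac{\tau_-}8\le\TB^\ell(\mu,\nu)-\BB^\ell(\mu,\nu)\le\frac{\tau_+}8.\label{eq:gap}
\end{gather}
\end{thm}

Both bounds in \eqref{eq:gap} are sharp for the Schatten norms $\|\cdot\|_p$, the $\ell^p$-norms of the singular values, with $1\le p\le2$.

\begin{cor}\label{cor:schatten}
Let $d\ge2$, $1\le p\le2$ and $\ell(a)=-\|a^{1/2}\|_p$. Then $\ell$ splits with constant $d/8$ if $p=1$, and with constant $1/8$ if $p=2$. For $1<p<2$ it does not split, and
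\[
\inf_{\mu,\nu}\big(\TB^\ell-\BB^\ell\big)(\mu,\nu)=\frac18,\qquad
\sup_{\mu,\nu}\big(\TB^\ell-\BB^\ell\big)(\mu,\nu)=\frac{d^{2/p-1}}8 .
\]
\end{cor}

Our last result asks how much of the freedom in $\sigma$ is needed for \eqref{eq:gnw1}. Let $\mathcal A\subseteq\Sy_+$ be a closed convex cone, and let $\ell_{\mathcal A}$ be $0$ on $\mathcal A$ and $\infty$ elsewhere. Write $\eta\preceq_{\mathcal A}\nu$ if $\MM^{\ell_{\mathcal A}}(\eta,\nu)=0$. By Corollary \ref{cor:rigid}(a), the analogue of \eqref{eq:gnw1} is exact only for the two trivial cones. For all other cones the two sides are not even comparable.

\begin{thm}\label{thm:cone}
Let $\mathcal A\subseteq\Sy_+$ be a closed convex cone other than $\{0\}$ and $\Sy_+$. For each $\varepsilon>0$ there is a finitely supported probability measure $\nu$ on the unit sphere with
\[
\BB^{\ell_{\mathcal A}}(\delta_0,\nu)\le\varepsilon,\qquad
\inf_{\eta:\,\delta_0\preceq_{\mathcal A}\eta}\TT_2(\eta,\nu)\le\varepsilon,\qquad
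\inf_{\eta:\,\eta\preceq_{\mathcal A}\nu}\TT_2(\delta_0,\eta)=1 .
\]
\end{thm}

The last two quantities are the costs of the forward and backward Wasserstein projections. For the convex order they always agree \cite{ACJ,KR}. Kim and Ruan \cite{KR} suggest that the close relation between the two projections is special to that order, and they point out that discrete measures cannot be nontrivially in subharmonic order for $d\ge2$. Theorem \ref{thm:cone} confirms their suggestion, at the level of costs, within the family $\preceq_{\mathcal A}$.

The closest general results we know are the infimal convolution formulas for weak transport in \cite{BPRS,HPT}. They describe problems such as $\TB^\ell$, but do not determine when these agree with $\BB^\ell$. A cost that does not split may still have a static description of another type. This is so for the Schr\"odinger bridge and for the Schr\"odinger--Bass bridge \cite{HLMPT,HPT}. Neither splits, because every $\ell_k$ is bounded above.

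\section{Notation}

The set $\mathcal P_2(\R^d)$ consists of the probability measures with finite second moment, and carries the metric $\mathcal W_2=\TT_2^{1/2}$. The convex order is $\preceq_c$, the kernel of a coupling $\pi$ is $(\pi_x)$, and $\MCov(\rho,q)$ is the largest value of $\E\ip YZ$ over $Y\sim\rho$, $Z\sim q$. The symmetric $d\times d$ matrices $\Sy$ are ordered by $\Sy_+$, and $S>0$ means that $S$ is positive definite. For matrices, $\ip b\sigma=\Tr(b^\top\sigma)$ and $|b|^2=\ip bb$. We write $\dom\ell=\{\ell<\infty\}$.

As in \cite{GNW}, a process in $\mathcal D(\mu,\nu)$ may live on any filtered probability space with a $d$-dimensional $(\mathcal F_t)$-Brownian motion $B$. Its coefficients $v$ and $\sigma$ take values in $\R^d$ and $\R^{d\times d}$, are predictable, and lie in $L^2(\PP\otimes\dd t)$. We abbreviate $a_t=\sigma_t\sigma_t^\top$. The quantities $J^\ell,\BB^\ell,\MM^\ell,\TB^\ell$ make sense for every Borel function with $\ell(a)\ge-C(1+\Tr a)$. This covers all volatility costs, and also the functions $k$ and $\ell_k$ in \eqref{eq:lk}.

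The Hamiltonian of $\ell$ is
\[
G_\ell(S):=\inf_{a\in\Sy_+}\{\ell(a)+\Tr(Sa)\}\in[-\infty,\infty),\qquad S\in\Sy .
\]
It is concave, nondecreasing and upper semicontinuous, and it satisfies $G_\ell(S)=\inf_{\varepsilon>0}G_\ell(S+\varepsilon I)$. By the Fenchel--Moreau theorem, a volatility cost is determined by its Hamiltonian. Finally, for $s\ge0$ with $I+sS>0$ we set
\[
S_s:=S(I+sS)^{-1},\qquad\text{so that}\qquad\partial_sS_s=-S_s^2\quad\text{and}\quad(S_s)_t=S_{s+t}.
\]

\section{Preliminary results}

We need two standard facts about the function $F$.

\begin{prop}[see \cite{BJL}]\label{prop:F}
The function $F$ is jointly concave on $\Sy_+\times\Sy_+$. For $\sigma\in\R^{d\times d}$ we have $F(A,\sigma\sigma^\top)=\max\{\ip b\sigma:b\in\R^{d\times d},\ bb^\top=A\}$.
\end{prop}

For $k$ as in \eqref{eq:lk} it follows that
\begin{equation}\label{eq:lkb}
\ell_k(\sigma\sigma^\top)=\min_{b\in\R^{d\times d}}\{k(bb^\top)-\ip b\sigma\}.
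\end{equation}
A minimizer can be chosen as a Borel function of $\sigma$ \cite[Proposition 7.33]{BS}. The function $\ell_k$ is finite, continuous and at most $\min k$, and it is convex if $k$ is. Since it is bounded above, $G_{\ell_k}=-\infty$ outside $\Sy_+$. Minimizing $\ip\sigma{Q^{-1}\sigma}-\ip b\sigma$ over $\sigma$ gives
\begin{equation}\label{eq:Gk}
-G_{\ell_k}(Q^{-1})=\sup_{A\in\Sy_+}\big\{\tfrac14\Tr(AQ)-k(A)\big\},\qquad Q>0 .
\end{equation}

Next we record the dynamic meaning of $\TB^\ell$. The construction is the one used in \cite{GNW}.

\begin{lemma}\label{lem:const}
The value $\TB^\ell(\mu,\nu)$ is the infimum of $J^\ell(X)$ over those $X\in\mathcal D(\mu,\nu)$ whose drift is constant in time and $\mathcal F_0$-measurable.
\end{lemma}

\begin{proof}
Given such an $X$, put $M_t=X_0+v_0+\int_0^t\sigma\,\dd B$ and $\eta=\Law(M_0)$. Then $M_1=X_1$, so $J^\ell(X)\ge\TT_2(\mu,\eta)+\MM^\ell(\eta,\nu)$.

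Conversely, let $M\in\mathcal D(\eta,\nu)$ have zero drift. After adding an independent uniform variable to $\mathcal F_0$, we can find an $\mathcal F_0$-measurable $X_0\sim\mu$ with $\E|M_0-X_0|^2=\TT_2(\mu,\eta)$. The process $X_t=X_0+t(M_0-X_0)+M_t-M_0$ has cost $\TT_2(\mu,\eta)+J^\ell(M)$.
\end{proof}

\section{Proofs}

We begin by testing both sides of \eqref{eq:split} against quadratic functions. This is a linear-quadratic control computation.

\begin{lemma}\label{lem:gauss}
Let $\ell$ be a volatility cost, let $S>-I$ and put $f(x)=\ip x{Sx}$. With infima taken over centered Gaussian laws $\nu$,
\begin{align*}
\inf_\nu\Big\{\TB^\ell(\delta_0,\nu)+\int f\dd\nu\Big\}&=G_\ell(S),\\
\inf_\nu\Big\{\BB^\ell(\delta_0,\nu)+\int f\dd\nu\Big\}&=\int_0^1G_\ell(S_s)\,\dd s .
\end{align*}
\end{lemma}

\begin{proof}
If $M\in\mathcal D(\eta,\nu)$ has zero drift, then
\[
\TT_2(\delta_0,\eta)+J^\ell(M)+\E f(M_1)=\E\ip{M_0}{(I+S)M_0}+\E\int_0^1\ell(a_t)+\Tr(Sa_t)\,\dd t .
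\]
This is at least $G_\ell(S)$, and for $M=a^{1/2}B$ it equals $\ell(a)+\Tr(Sa)$. The first identity follows.

Put $P_t=S_{1-t}$, so that $\dot P=P^2$ and $P_1=S$. For $X\in\mathcal D(\delta_0,\nu)$, It\^o's formula for $\ip{X_t}{P_tX_t}$ gives
\[
J^\ell(X)+\E f(X_1)=\E\int_0^1|v_t+P_tX_t|^2+\ell(a_t)+\Tr(P_ta_t)\,\dd t\ge\int_0^1G_\ell(P_t)\,\dd t .
\]
The stochastic integral has mean zero because $\sup_t|X_t|\in L^2$.

For the reverse inequality, take a sequence $(a^j,\ell(a^j))$ that is dense in the graph of $\ell$ over $\dom\ell$. Let $a_t$ be the first of $a^1,\dots,a^n$ that minimizes $\ell(a^j)+\Tr(P_ta^j)$, and solve $\dd X_t=-P_tX_t\dd t+a_t^{1/2}\dd B_t$ with $X_0=0$. Then $X_1$ is centered Gaussian. By monotone convergence, $J^\ell(X)+\E f(X_1)$ decreases to $\int_0^1G_\ell(P_t)\dd t$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (i) implies (ii). That (iii) implies (i) follows from the Benamou--Brenier formula if $\dom\ell=\{0\}$. Otherwise it is \eqref{eq:gap} with $\tau_-=\tau_+=8\kappa$, which is proved independently below.

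Assume (ii), and write $G=G_\ell$ and $D=\{G>-\infty\}$. By Lemma \ref{lem:gauss},
\begin{equation}\label{eq:fe}
\int_0^1G(S_s)\,\dd s=G(S)-\kappa\qquad\text{for all }S>-I .
\end{equation}
We solve this equation in four steps.

\emph{Step 1: $G$ is finite on positive definite matrices.}
The function $s\mapsto G(S_s)$ is nonincreasing. So if $S\in D$ and $S>-I$, then \eqref{eq:fe} gives $\kappa\ge0$ and $S_s\in D$ for all $s<1$. We have $\lambda I\in D$ for large $\lambda$, and iterating yields $(\lambda^{-1}+n/2)^{-1}I\in D$ for all $n$. By monotonicity, $D$ contains every $S>0$. Hence
\[
R(Q):=-G(Q^{-1}),\qquad Q>0,
\]
is finite and nondecreasing. It is continuous because $G$ is concave.

\emph{Step 2: we have}
\begin{equation}\label{eq:cash}
R(Q+tI)=R(Q)+2\kappa t\qquad\text{for }Q>0,\ t\ge0 .
\end{equation}
Put $g(t)=R(Q+tI)$. Since $(Q^{-1})_s=(Q+sI)^{-1}$, equation \eqref{eq:fe} becomes $\int_t^{t+1}g=g(t)+\kappa$. Thus $g$ is $C^1$, and $h=g'\ge0$ satisfies
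\[
h(t)=\int_0^1h(t+s)\,\dd s,\qquad\kappa=\int_0^1(1-s)h(t+s)\,\dd s\qquad(t\ge0).
\]
The first equation is of Choquet--Deny type, and the second allows a direct solution. It gives $\int_t^{t+1/2}h\le2\kappa$, so $h\le4\kappa$ by the first. Subtracting the two equations, the bounded function $\tilde h=h-2\kappa$ satisfies $\tilde h(t)=\int_0^1s\,\tilde h(t+s)\dd s$. Therefore $\sup|\tilde h|\le\frac12\sup|\tilde h|$, and $h=2\kappa$.

\emph{Step 3: $R$ is convex, and $G=G_{\ell_k}$ on $\Sy_+$ for a suitable $k$.}
For $Q_0,Q_1>0$ consider the harmonic mean
\[
H_t:=\big(\tfrac12(Q_0+tI)^{-1}+\tfrac12(Q_1+tI)^{-1}\big)^{-1}=tI+\tfrac12(Q_0+Q_1)+O(1/t).
\]
Concavity of $G$ gives $R(H_t)\le\frac12R(Q_0+tI)+\frac12R(Q_1+tI)$. For large $t$ we have $H_t-tI>0$, so \eqref{eq:cash} turns this into
\[
R(H_t-tI)\le\tfrac12R(Q_0)+\tfrac12R(Q_1).
\]
Letting $t\to\infty$ shows that the continuous function $R$ is midpoint convex, hence convex.

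Extend $R$ to $\Sy$ by $R(Q):=R(Q+tI)-2\kappa t$ for large $t$. The extension is finite, convex and nondecreasing, and it satisfies \eqref{eq:cash} for all $Q\in\Sy$ and $t\in\R$. We now argue as in the dual representation of convex risk measures \cite{FS}. Define
\begin{equation}\label{eq:dual}
k(A):=\sup_{Q\in\Sy}\big\{\tfrac14\Tr(AQ)-R(Q)\big\},\quad\text{so that}\quad R(Q)=\sup_{A\in\Sy}\big\{\tfrac14\Tr(AQ)-k(A)\big\}.
\end{equation}
The function $k$ is proper, convex and lower semicontinuous. If $k(A)<\infty$, then testing with $Q=-t\xi\xi^\top$, $t\to\infty$, gives $A\in\Sy_+$. Testing with $Q=tI$, $t\in\R$, gives $\Tr A=8\kappa$. By \eqref{eq:Gk}, $G$ and $G_{\ell_k}$ agree on positive definite matrices, and hence on $\Sy_+$.

If $D\subseteq\Sy_+$, both Hamiltonians equal $-\infty$ elsewhere, and so $\ell=\ell_k$. Any $k$ as in (iii) satisfies the second identity in \eqref{eq:dual}, first for $Q>0$ by \eqref{eq:Gk}, and then for all $Q$ by adding multiples of $I$. This proves uniqueness.

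\emph{Step 4: if $D\not\subseteq\Sy_+$, then $\kappa=0$ and $\dom\ell=\{0\}$.}
For a unit vector $\xi$ write
\[
S^\xi(\Lambda,\delta):=\Lambda(I-\xi\xi^\top)-\delta\,\xi\xi^\top .
\]
Some matrix in $D$ has a unit eigenvector $\xi_0$ with negative eigenvalue. This matrix is strictly smaller than $S^{\xi_0}(\Lambda,\varepsilon)$ for large $\Lambda>0$ and small $\varepsilon\in(0,1)$. Hence $S^\xi(\Lambda,\varepsilon)\in D$ for all $\xi$ in a neighborhood $U$ of $\xi_0$ in the unit sphere. Note that $U$ spans $\R^d$.

Let $\xi\in U$. Since $(\Lambda^{-1}I+t\xi\xi^\top)^{-1}\ge S^\xi(\Lambda,\varepsilon)$, the numbers $R(\Lambda^{-1}I+t\xi\xi^\top)$ are bounded above for $t\ge0$. By \eqref{eq:dual}, every $A\in\dom k$ satisfies $\ip\xi{A\xi}=0$. As $\xi\in U$ is arbitrary, $\dom k=\{0\}$. Thus $\kappa=0$, and $G$ equals the constant $c=k(0)$ on $\Sy_+$.

Fix $\xi\in U$ again, and let $S=S^\xi(\Lambda,\delta)$ with $0<\delta<\varepsilon$. Concavity on the segment from $S^\xi(\Lambda,0)$ to $S^\xi(\Lambda,\varepsilon)$ gives $G(S)\ge c-C\delta$, with $C$ independent of $\delta$. Moreover,
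\[
S_s=S^\xi\Big(\frac\Lambda{1+s\Lambda},\frac\delta{1-s\delta}\Big),\qquad0\le s<1/\delta,
\]
and $S_s>-I$ for $s<1/\delta-1$. If $s<1/\delta-1$ and $S_s\in D$, then \eqref{eq:fe} with $\kappa=0$ forces the nonincreasing function $r\mapsto G(S_r)$ to be constant on $[s,s+1)$. By iteration it is constant on $[0,1/\delta)$.

Given $\lambda>1$, choose $s=1/\delta-1/\lambda$, so that $\delta/(1-s\delta)=\lambda$. For every $a\in\dom\ell$ we obtain
\[
\ell(a)+\frac\Lambda{1+s\Lambda}\Tr a-\lambda\ip\xi{a\xi}\ge G(S_s)\ge c-C\delta .
\]
Let $\delta\to0$ and then $\lambda\to\infty$. This gives $\ip\xi{a\xi}=0$ for every $\xi\in U$, so $a=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rigid}]
The set $\{A\in\Sy_+:\Tr A=8\kappa\}$ is a single point if $\kappa=0$, or if $d=1$ and $\kappa\ge0$. This gives (a) and (b).

For (c), the substitution $X\mapsto LX$ shows that $\ell$ splits for the drift cost $|Lv|^2$ if and only if $\ell^L(a):=\ell(L^{-1}aL^{-\top})$ satisfies \eqref{eq:split}. If $\ell=c-F(A,\cdot)$, then $\ell^L=c-F(L^{-\top}AL^{-1},\cdot)$ by Proposition \ref{prop:F}, and this cost splits by Theorem \ref{thm:main}.

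Conversely, suppose that each $\ell^L$ splits, with constant $\kappa_L$. Taking $L=I$ gives $\ell=\ell_k$, with $k$ and $R$ as in \eqref{eq:dual}. For $Q>0$ we have $-G_{\ell^L}(Q^{-1})=R(L^{-1}QL^{-\top})$. So \eqref{eq:cash} for $\ell^L$ says that, with $W=L^{-1}L^{-\top}$,
\[
R(Q+tW)=R(Q)+2\kappa_Lt\qquad\text{for }Q>0,\ t\ge0 .
\]
Adding multiples of $I$ extends this to all $Q\in\Sy$, and then to all $t\in\R$. By \eqref{eq:dual}, $\Tr(AW)$ is constant on $\dom k$. Since $W>0$ is arbitrary, $\dom k$ is a single point.
\end{proof}

We turn to Theorem \ref{thm:static}. To apply the martingale representation theorem, we first move the reference martingales to a Brownian filtration.

\begin{lemma}\label{lem:approx}
Let $k$ be as in Theorem \ref{thm:static}, let $\MM^k(\delta_0,q)<\infty$ and let $\varepsilon>0$. On Wiener space there are a predictable process $b$, a random vector $Z$ and a uniform variable $V$ independent of $Z$ such that $\mathcal W_2(\Law(Z),q)\le\varepsilon$ and
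\[
\E\int_0^1k(b_tb_t^\top)\,\dd t\le\MM^k(\delta_0,q)+\varepsilon,\qquad\Big\|Z-\int_0^1b\,\dd B\Big\|_{L^2}\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Take $\int_0^1\tilde b\,\dd\tilde B\sim q$ with cost within $\varepsilon/2$ of $\MM^k(\delta_0,q)$. Fix $b_*$ with $b_*b_*^\top\in\dom k$. Set $\tilde b_t=b_*$ for $t\le0$, and also on the null set where $k(\tilde b_t\tilde b_t^\top)=\infty$. The process $\Theta_t=(\tilde b_t,k(\tilde b_t\tilde b_t^\top))$ lies in $L^1(\Omega\times[-1,1])$.

Freeze $\Theta$ at the left endpoints of the grid $s+h\mathbb Z$. The resulting $L^1$-error on $[0,1]$, averaged over $s\in(0,h)$, equals
\[
\frac1h\int_0^h\E\int_0^1|\Theta_t-\Theta_{t-r}|\,\dd t\,\dd r .
\]
This tends to $0$ with $h$. So there are partitions $0<t_1<\dots<t_n=1$, with $t_1$ arbitrarily small, for which the step process equal to $b_*$ on $[0,t_1]$ and to $\tilde b_{t_i}$ on $(t_i,t_{i+1}]$ approximates $\tilde b$ in cost and in $L^1$. As $\tilde b$ is bounded, the approximation also holds in $L^2$.

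Each increment $\tilde\Delta_i=\tilde B_{t_{i+1}}-\tilde B_{t_i}$ is independent of $(\tilde b_{t_1},\tilde\Delta_1,\dots,\tilde b_{t_i})$. On Wiener space, generate independent uniform variables $U_1,\dots,U_{n-1},V$ as functions of $B_{t_1}$, and let $\Delta_i=B_{t_{i+1}}-B_{t_i}$. Recursively choose $b^i$ as a function of $(U_i,b^1,\Delta_1,\dots,b^{i-1},\Delta_{i-1})$ so that $(b^i,\Delta_i)_{1\le i<n}$ has the law of $(\tilde b_{t_i},\tilde\Delta_i)_{1\le i<n}$. Let $b$ equal $b_*$ on $[0,t_1]$ and $b^i$ on $(t_i,t_{i+1}]$, and put $Z=\sum_ib^i\Delta_i$. Then $Z$ is independent of $V$, and $\int_0^1b\,\dd B-Z=b_*B_{t_1}$. All three bounds hold for a suitable partition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
If $\MM^k(\delta_0,q)<\infty$, then $q$ has second moment at most $\tau_+$, so $\MCov(\cdot,q)$ is $\sqrt{\tau_+}$-Lipschitz for $\mathcal W_2$. Since $k$ is bounded below, $\Phi_k$ is finite and Lipschitz. By separability, the supremum defining it can be restricted to a fixed sequence $(q_j)$ of such laws. Denote the right-hand side of \eqref{eq:wot} by $\mathcal V$; it is finite.

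\emph{Step 1: $\TB^\ell\ge\mathcal V$ and $\BB^\ell\ge\mathcal V-\tau_+/8$.}
Let $X\in\mathcal D(\mu,\nu)$ and $\pi=\Law(X_0,X_1)$. Let $b_t$ be a predictable minimizer in \eqref{eq:lkb} for $\sigma_t$, and set $N_t=\int_0^tb\,\dd B$. Then $\tau_-\le|b_t|^2\le\tau_+$. Integration by parts gives $\E\ip{X_1}{N_1}=\E\int_0^1\ip{N_t}{v_t}+\ip{b_t}{\sigma_t}\,\dd t$, and so
\[
J^\ell(X)=\E\int_0^1|v_t|^2+\ip{N_t}{v_t}\,\dd t-\E\Big[\ip{X_1}{N_1}-\int_0^1k(b_tb_t^\top)\,\dd t\Big].
\]
Since $X_0$ is $\mathcal F_0$-measurable, for $\mu$-a.e.\ $x$ the process $N$ remains an admissible martingale started at $0$, with volatility $b$, conditionally on $X_0=x$. The definition of $\Phi_k$ therefore yields
\begin{equation}\label{eq:lower}
J^\ell(X)\ge\E\int_0^1|v_t|^2+\ip{N_t}{v_t}\,\dd t-\int\Phi_k(\pi_x)\,\mu(\dd x).
\end{equation}
Both $\int_0^1v_t\dd t$ and $\int_0^1(v_t+N_t/2)\dd t$ have conditional mean $\mean(\pi_{X_0})-X_0$ given $X_0$.

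If $v$ is $\mathcal F_0$-measurable, then $\E\ip{N_t}{v_t}=0$, and Jensen's inequality in \eqref{eq:lower} gives $J^\ell(X)\ge\mathcal V$. By Lemma \ref{lem:const}, $\TB^\ell\ge\mathcal V$. For general $v$, write $|v|^2+\ip Nv=|v+N/2|^2-|N|^2/4$ and use $\E|N_t|^2\le\tau_+t$. Jensen's inequality now gives $J^\ell(X)\ge\mathcal V-\tau_+/8$.

\emph{Step 2: $\TB^\ell\le\mathcal V$.}
Fix $\pi\in\Pi(\mu,\nu)$ and $\varepsilon>0$. Let $j(x)$ be the first index for which $q_j$ is $\varepsilon$-optimal for $\Phi_k(\pi_x)$. Take $X_0\sim\mu$ independent of $B$, and work in the augmented filtration that they generate. On $\{j(X_0)=j\}$, let $(b,Z,V)$ be the triple given by Lemma \ref{lem:approx} for $q_j$.

Optimal couplings can be selected measurably \cite[Corollary 5.22]{Vil}. Hence there is a function $Y$ of $(X_0,Z,V)$ which, given $X_0=x$, has law $\pi_x$ and maximal covariance with $Z$. By martingale representation, $Y=\mean(\pi_{X_0})+\int_0^1\sigma\,\dd B$. Let $X$ start at $X_0$, with volatility $\sigma$ and constant drift $\mean(\pi_{X_0})-X_0$. Then $X_1=Y\sim\nu$, and \eqref{eq:lkb} gives
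\begin{align*}
\E\int_0^1\ell(a_t)\,\dd t&\le\E\int_0^1k(b_tb_t^\top)\,\dd t-\E\Big\langle Y,\int_0^1b\,\dd B\Big\rangle\\
&\le-\int\Phi_k(\pi_x)\,\mu(\dd x)+2\varepsilon+2\varepsilon\|Y\|_{L^2}.
\end{align*}
The norm $\|Y\|_{L^2}$ depends only on $\nu$. Lemma \ref{lem:const} now yields $\TB^\ell\le\mathcal V$. This proves \eqref{eq:wot} and the upper bound in \eqref{eq:gap}.

\emph{Step 3: $\BB^\ell\le\TB^\ell-\tau_-/8$.}
We trade a martingale drift for volatility, a device known from the F\"ollmer process \cite{EM,BBBL}. Let $X$ be as in Lemma \ref{lem:const}, and define $b$ and $N$ as in Step 1. The process $X'_t=X_t+\frac12(1-t)N_t$ has the same endpoints as $X$. Its drift is $v_0-N_t/2$ and its volatility is $\sigma_t+\frac12(1-t)b_t$. Using $b_t$ as a competitor in \eqref{eq:lkb}, we find
\begin{align*}
J^\ell(X')&\le J^\ell(X)+\frac14\E\int_0^1|N_t|^2\dd t-\frac12\E\int_0^1(1-t)|b_t|^2\dd t\\
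&=J^\ell(X)-\frac14\E\int_0^1(1-t)|b_t|^2\dd t\le J^\ell(X)-\frac{\tau_-}8 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:schatten}]
The function $\ell(a)=-(\Tr a^{p/2})^{1/p}$ is continuous and convex. For $p=1$, apply \eqref{eq:gap} with $\dom k=\{I\}$ and $k(I)=0$.

For $1<p\le2$, let $p'$ be the conjugate exponent. Let $k$ be $0$ on $\{A:\|A^{1/2}\|_{p'}=1\}$ and $\infty$ elsewhere. Then $\ell=\ell_k$ by \eqref{eq:lkb} and duality of the Schatten norms. So \eqref{eq:gap} holds with $\tau_-=1$ and $\tau_+=d^{2/p-1}$, which settles $p=2$.

For $1<p<2$, define $r\in(1,\infty)$ by $1/r=2/p-1$. By \eqref{eq:Gk}, $-G_\ell(Q^{-1})=\frac14\|Q\|_r$. Lemma \ref{lem:gauss} then shows that, for each $Q>0$, the number
\[
\frac14\int_0^1\big(\|Q+sI\|_r-\|Q\|_r\big)\,\dd s
\]
lies between the infimum and the supremum of $\TB^\ell-\BB^\ell$. For $Q=I$ it equals $d^{1/r}/8$. For $Q=\mathrm{diag}(t,1,\dots,1)$ it tends to $1/8$ as $t\to\infty$.
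\end{proof}

Theorem \ref{thm:cone} rests on the next lemma. Its entropy estimate is in the spirit of the reverse H\"older inequalities for exponential martingales \cite{Kaz}.

\begin{lemma}\label{lem:finite}
Let $\mathcal A\subseteq\Sy_+$ be a closed cone with no matrix of rank one. Let $\dd M_t=\sigma_t\dd B_t$ be a square-integrable martingale with $a_t\in\mathcal A$ almost everywhere. If $M_1$ takes values in a finite set $\Gamma$, then $M_0=M_1$ a.s.
\end{lemma}

\begin{proof}
By compactness there is $\theta>0$ such that $\Tr a-\ip\xi{a\xi}\ge\theta\Tr a$ for all $a\in\mathcal A$ and all unit vectors $\xi$. We use induction on $|\Gamma|$, the case $|\Gamma|=1$ being trivial.

Translate so that $0$ is a vertex of the convex hull of $\Gamma$. Choose a vector $e$ with $\ip ex\ge|x|$ on $\Gamma$, and hence on its convex hull. Then $w_t=\ip e{M_t}\ge|M_t|$ is a bounded continuous nonnegative martingale, and $M$ is absorbed at $0$ once $w$ vanishes. We claim that
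\begin{equation}\label{eq:polar}
\PP(w_0>0,\ w_1=0)=0 .
\end{equation}

Put $K=|e|^2/\theta$ and $u(x)=K|x|-\ip ex\log\ip ex$, with $u(0)=0$. For $x\ne0$ in the convex hull and $a\in\mathcal A$,
\[
\Tr\big(a\,D^2u(x)\big)\ge\frac{K\theta\Tr a}{|x|}-\frac{\ip e{ae}}{\ip ex}\ge0 .
\]
Since $u$ is bounded and continuous on the convex hull, It\^o's formula and localization away from $0$ show that $u(M)$ is a submartingale.

Let $T_n$ be the first time at which $w=1/n$. Put $\Omega_n=\{w_0>1/n,\ T_n\le1\}$ and $\zeta_n=nw_1\mathbf 1_{\Omega_n}$. Optional stopping gives $\E\zeta_n=\PP(\Omega_n)$ and
\[
\E\big[(Kw_1-w_1\log w_1)\mathbf 1_{\Omega_n}\big]\ge\E\big[u(M_1)\mathbf 1_{\Omega_n}\big]\ge\E\big[u(M_{T_n\wedge1})\mathbf 1_{\Omega_n}\big]\ge\frac{\log n}n\,\PP(\Omega_n).
\]
Multiplying by $n$, we get $\E[\zeta_n\log\zeta_n]\le K$. So $(\zeta_n)$ is uniformly integrable. Also $\zeta_n\to0$ a.s., because $\min_tw_t>0$ on $\{w_1>0\}$. Hence $\PP(\Omega_n)\to0$. The event in \eqref{eq:polar} is contained in $\liminf_n\Omega_n$, which proves the claim.

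Thus $\{M_1=0\}=\{M_0=0\}$ up to a null set, and $M$ is constant on this event. Replace $M$ on $\{M_0=0\}$ by another fixed point of $\Gamma$. The new martingale has the same increments and ends in $\Gamma\setminus\{0\}$, so the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
The assumption on $\mathcal A$ forces $d\ge2$. For $A\in\mathcal A\setminus\{0\}$, let $X$ be the process $\int_0^t(\frac12-s)^{-1/2}A^{1/2}\dd B_s$, stopped when it first reaches the unit sphere. This happens a.s.\ before time $\frac12$, and $\E\int_0^1|\sigma_t|^2\dd t=1$. Thus $\nu_A:=\Law(X_{1/2})$ satisfies $\delta_0\preceq_{\mathcal A}\nu_A$.

Let $\psi$ be a Borel map from the support of $\nu_A$ to a finite subset of the sphere, with $|\psi(x)-x|^2\le\varepsilon/2$. Put $\nu=\psi_\#\nu_A$. Then $\TT_2(\nu_A,\nu)\le\varepsilon$. Giving $X$ the drift $2(\psi(X_{1/2})-X_{1/2})$ on $(\frac12,1]$ shows that $\BB^{\ell_{\mathcal A}}(\delta_0,\nu)\le\varepsilon$. Since $\TT_2(\delta_0,\nu)=1$, it remains to choose $A$ and $\psi$ so that $\eta\preceq_{\mathcal A}\nu$ holds only for $\eta=\nu$.

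If $\mathcal A$ contains no matrix of rank one, every choice works by Lemma \ref{lem:finite}.

Otherwise we rotate a one-dimensional martingale slightly, an idea used in \cite{BJ}. The set $\Xi$ of unit vectors with $\xi\xi^\top\in\mathcal A$ is closed and nonempty. It is not the whole sphere, because $\mathcal A\ne\Sy_+$. As the sphere is connected, there are unit vectors $\xi\in\Xi$ and $\xi'\notin\Xi$ with $|\xi-\xi'|^2\le\varepsilon/2$. Take $A=\xi\xi^\top$ and $\psi(\pm\xi)=\pm\xi'$. A martingale with terminal law $\nu$ stays on the line $\R\xi'$, so $a_t$ is a multiple of $\xi'\xi'^\top$. The constraint $a_t\in\mathcal A$ then forces $a_t=0$, and $\eta=\nu$.
\end{proof}

\begin{remark}
If $\ell(0)<\infty$, no further identities arise from replacing $\TT_2-\kappa$ in \eqref{eq:split} by the optimal transport cost of some other function $c:\R^d\times\R^d\to\R$. Indeed, Dirac marginals give
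\[
c(x,y)+\ell(0)=\BB^\ell(\delta_x,\delta_y)=|x-y|^2+\BB^\ell(\delta_0,\delta_0),
\]
where the second equality follows by subtracting $x+t(y-x)$ from $X_t$. So $c(x,y)-|x-y|^2$ is constant, and Theorem \ref{thm:main} applies.
\end{remark}

\end{document}
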